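# Optimal Episode Bounds for Epsilon-Greedy Exploration in m-Task Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When an environment consists of a long sequence of tasks, the speed of ϵ-greedy learning depends heavily on how ϵ is set. For $m$ tasks of length $n$ with $A$ actions, Rao and Narasimhan proposed a staged schedule and stated a bound of $O(m(2A)^n\ln m)$ episodes. In this paper, we improve this bound and prove matching lower bounds. The best schedule fixed in advance needs about $mA^n\ln(m/\delta)$ episodes for failure probability $\delta$, and we determine this number to within about one episode per task. Choosing ϵ from the data makes the cost linear in $m$. For large $m$, the optimum is then $\Theta(mA^n\,n\ln A)$ if $A\ge3$ and $\Theta(m2^n\ln^2 n)$ if $A=2$. We also treat tasks of unknown, unequal lengths, and show that the earlier bound requires a correction to the Q-update.

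## Introduction

An agent that must complete tasks in order has to repeat what it knows before it can try anything new. A single exploration rate serves these two needs badly. A large ϵ rarely gets the agent to the first unsolved task, and a small ϵ rarely solves it.

Rao and Narasimhan address this by annealing ϵ on one segment of the episode at a time. On their class of generalized $m$-task Markov Decision Processes (MDPs), they show that ordinary ϵ-greedy needs $\Omega(m^n(A-1)^n)$ episodes. Their main result, Proposition 2 of their paper, states that $O(m(2A)^n\ln m)$ episodes suffice with $m$ stages. They leave open the effect of smoother schedules, unequal task lengths and an unknown number of tasks.

In this paper, we determine how well ϵ-greedy can do on this class. The table lists our results for failure probability $\delta=m^{-2}$, which meets their high-probability requirement. The constant $\lambda$ is explicit and satisfies $A^n-2<1/\lambda\le A^n-1$.

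| How ϵ is chosen | Episodes, for large $m$ |
|---|---|
| One value per episode | $\Omega(m^{n+1}(A-1)^n/n)$ |
| Best fixed schedule | $m\ln(m/\delta)/\lambda\pm O(m)$ |
| Best fixed schedule, unknown task boundaries | $\Theta(mnA^n\ln m)$ |
| Best data-dependent rule, $A\ge3$ | $\Theta(mA^n\min\{\ln m,\ n\ln A\})$ |
| Best data-dependent rule, $A=2$, $m\ge60\cdot2^n$ | $\Theta(m2^n\ln^2(n+1))$ |

Thus the factor $2^n$ can always be removed, while removing the factor $\ln m$ requires feedback. Our lower bounds cover every learner whose greedy action leaves a fixed default only in response to observed reward. The earlier lower bound makes the same assumption.

Our upper bounds stop the Q-backups at task boundaries. Some such change is necessary. We exhibit $m$-task MDPs on which the original update needs exponentially many episodes in $m$, however ϵ is chosen.

## Related Work

The closest work is that of Rao and Narasimhan, from whom we take the class of environments and the idea of exploring tasks in order. General guarantees for ϵ-greedy appear in (Dann et al. 2022). They depend on a reward gap and a dimension parameter, whereas our bounds depend on neither the reward gaps nor the number of states.

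Another line of work exploits short planning windows (Malik et al. 2021), (Laidlaw, Russell, and Dragan 2023), (Laidlaw et al. 2024). In deterministic environments, a window of length $n$ gives $mnA^n$ episodes by enumerating action sequences. Enumeration at known task boundaries likewise solves the present class in $mA^n$ episodes. An ϵ-greedy agent cannot enumerate, since it never chooses which exploratory action it takes. Our results measure the cost of that restriction.

Several of our ingredients are known. Following a learned prefix and then exploring is used in (Ecoffet et al. 2021) and (Laidlaw et al. 2024). Keeping one value function per horizon is studied in (De Asis et al. 2020). Data-dependent exploration rates and switching within an episode are studied empirically in (Tokic 2010) and (Pîslar et al. 2022).

Finally, optimal mutation rates for evolutionary algorithms raise similar questions (Böttcher, Doerr, and Neumann 2010), (Einarsson et al. 2018), (Doerr and Kelley 2023). Our arguments on locks follow the level-by-level method of (Doerr and Kötzing 2021).

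## Background

We consider deterministic MDPs with a fixed initial state, actions $[A]=\{1,\dots,A\}$ with $A\ge2$, and episodes of $T$ steps. The state includes the timestep, so a discount can be absorbed into the rewards. Rewards are nonnegative, which can be arranged by adding a constant.

**Definition 1 (ϵ-greedy learner).** At each step, the learner names a greedy action and a rate ϵ. With probability ϵ it plays a fresh uniformly random action, and otherwise it plays the greedy action. After $H$ episodes it runs one test episode with $\epsilon=0$. It *succeeds* if that episode is optimal. Its rule for ϵ is

- *adaptive* if ϵ may depend on the whole history, including the current state;
- *flat* if it is adaptive but constant within each episode;
- a *schedule* if ϵ is a function $\epsilon(h,t)$ of the episode and the timestep.

**Definition 2 (reward-driven learner).** A learner is *reward-driven* if its greedy action at a state is always either action 1, or the first action of a path of previously observed transitions that starts there and contains a positive reward.

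Some condition of this kind is needed, since otherwise any algorithm could call its own choices greedy. Tabular Q-learning with zero initialization and ties broken toward the smallest action is reward-driven, for any discount and any learning rates in $[0,1]$. So is the following variant, which we use for the upper bounds.

**Algorithm 1: Fixed-Horizon Tabular Q-Learning**

1. For each $\tau\in[T]$, set $Q^\tau:=0$. Entries of $Q^\tau$ after step $\tau$ stay zero.
2. Play an ϵ-greedy episode. The greedy action is the smallest maximizer in the table named by the exploration scheme.
3. For each $\tau$, and for $t=\tau,\dots,1$, set $Q^\tau(s_t,a_t):=r_t+\max_aQ^\tau(s_{t+1},a)$.
4. Repeat steps 2 and 3 for $H$ episodes. Use $Q^T$ in the test episode.

## Sweeps and Steered Epsilon-Greedy Exploration

We use one fixed scheme and one adaptive scheme.

**Definition 3 (sweep).** Fix a set of cuts $C\subseteq\{0,\dots,T-1\}$ containing 0. For each $c\in C$ in increasing order, run a block of episodes that follow $Q^c$ with $\epsilon=0$ for $t\le c$ and use $\epsilon=1$ for $t>c$. The first block has $K_0$ episodes and every other block has $K$.

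**Definition 4 (steered exploration).** Let $T=mn$, and call a sequence of $n$ actions a *word*. There are $m$ stages. An episode of stage $i$ follows $Q^{(i-1)n}$ with $\epsilon=0$ for $(i-1)n$ steps. It then plays a word using the table $Q^{in}$, as follows.

Call a partial word *finished* if every word extending it has been played in this stage. After the partial word $u$, set $\epsilon=0$ if $ua$ is finished for every non-greedy action $a$, and set $\epsilon=1$ otherwise. The rest of the episode is arbitrary. The stage ends when all words have been played.

Informally, steering stops exploring at a state once exploration can lead nowhere new except through the greedy action.

## Environments

Our results are theoretical, and we report no simulations. The lower bounds use three families of environments.

### The Lock

This is the combination lock (Koenig and Simmons 1993) with intermediate rewards. Action 2 advances along a chain, and every other action leads to an absorbing region with no reward. Advancing at one of the designated steps $b_1<\dots<b_k=T$ pays 1.

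### The Trap

Fix $z\in[A]^T$ with $T=mn$, and a small $\eta>0$. Playing $z_t$ at the $t$-th state of a chain advances along it. Doing so pays $\eta$ at steps $n,2n,\dots,(m-1)n$ and pays $T+1$ at step $T$. A first mistake at step $d$ leads to a side chain on which actions have no effect. Its only reward is $T+1-d$, paid at step $T$.

### The Needle Tree

States are action histories, and $T=mn$. A *task start* is a history whose length is a multiple of $n$ and less than $T$. Fix a set $B$ of words whose first letter is not 1. Independently for each task start $v$, let $z_v=\bot$ with probability $1/2$, and otherwise let $z_v$ be uniform in $B$.

The empty history is *live*. Suppose $v$ is live and has length $(i-1)n$. Then $v1^n$ is live and pays $3^{-i}$ on arrival. If $z_v\ne\bot$, then $vz_v$ is also live and pays $2\cdot3^{-i}$ on arrival. There are no other live histories or rewards.

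## Theoretical Analysis

**Definition 5 (task MDPs).** An MDP has *checkpoints* $0=b_0<b_1<\dots<b_k=T$ if there is an action sequence $a^*$ such that, for each $i\ge1$, its prefix of length $b_i$ earns strictly more than every other sequence of that length. Task $i$ consists of steps $b_{i-1}+1,\dots,b_i$.

Let $T=mn$ with $m\ge2$. The class $\mathcal M$ of Rao and Narasimhan has checkpoints $b_i=in$. The larger class $\mathcal M'$ allows any checkpoints giving at most $m+1$ tasks, each of length at most $n$.

The designated steps of a lock are checkpoints, and traps lie in $\mathcal M$. Needle trees also lie in $\mathcal M$, with $a^*$ playing $z_v$ whenever it exists and $1^n$ otherwise. Indeed, leaving the live histories forfeits all further reward. Skipping a needle in task $i$ loses $3^{-i}$ and later gains at most $\sum_{j>i}3^{-j}<3^{-i}$.

Fix $\delta\in(0,1/2]$. Let $H_{\rm flat}$, $H_{\rm sch}$ and $H_{\rm ad}$ be the least $H$ for which some reward-driven learner, with a flat rule, a schedule or an adaptive rule respectively, succeeds with probability at least $1-\delta$ on every member of $\mathcal M$. Define $H'_{\rm sch}$ in the same way for $\mathcal M'$. Write

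$$N=A^n,\qquad q=1/N,\qquad f(x)=-\ln(1-x),\qquad \ell_j=f(q^j),$$

$$\lambda=\sum_{j\ge1}\ell_j,\qquad L_k=-\ln\big(1-(1-\delta)^{1/k}\big).$$

Convexity gives $\ell_{j+1}\le q\ell_j$. Hence $q/(1-q)\le\lambda\le q/(1-q)^2$, and so $N-2<1/\lambda\le N-1$. Also $\ln(k/\delta)-\delta\le L_k\le\ln(k/\delta)$.

Our two main statements are the following. All implied constants are absolute.

**Proposition 1.** *The best schedule satisfies*

$$m\Big(\frac{L_m}{\lambda}-1\Big)\le H_{\rm sch}\le m\Big(\frac{L_m}{\lambda}+1\Big)+L_m+2.$$

**Proposition 2.** *Let $\Gamma=n\ln A$ if $A\ge3$, and $\Gamma=\ln^2(n+1)$ if $A=2$. With probability at least $1-\delta$, steered exploration solves any member of $\mathcal M$ within*

$$O\big((m+\ln(1/\delta))A^n\Gamma\big)$$

*episodes. If $\delta\ge m^{-2}$, then*

$$H_{\rm ad}=\Theta\big(mA^n\min\{\ln m,\Gamma\}\big),$$

*provided that $m\ge240^2$ when $A\ge3$, and $m\ge60\cdot2^n$ when $A=2$.*

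Three further statements concern unknown boundaries, flat rules and the original update.

**Proposition 3.** *For unknown task boundaries,*

$$\Big(1-\frac1A\Big)(T-n)\Big(\frac{L_{m-1}}{\lambda}-1\Big)\le H'_{\rm sch}\le(T+1)\Big\lceil\frac{L_{m+1}}{\lambda}\Big\rceil.$$

*The schedule giving the upper bound depends only on $T$ and the episode budget.*

**Proposition 4.** *If $m\ge46n$, then $H_{\rm flat}\ge m^{n+1}(A-1)^n/(64n)$.*

**Proposition 5.** *Let $A\ge3$. Consider Q-learning with one zero-initialized table, discount $\gamma\in(0,1]$, and backward updates with learning rate 1 over each whole episode. For every adaptive rule and every way of breaking ties, there is a member of $\mathcal M$ on which the optimal trajectory is played, in training or in the test, with probability at most $(H+1)(2/A)^{mn}$.*

Proposition 5 shows that the bound of Rao and Narasimhan does not hold on all of $\mathcal M$ for their update. Their proof assumes that an optimal prefix is followed once it has been seen, but later rewards on another branch can override it. Algorithm 1 does have the required property.

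**Remark 1.** By induction over the updates, entries of $Q^\tau$ never decrease and never exceed the optimal action values for horizon $\tau$. Suppose an episode plays, from some state, the lexicographically first continuation that is optimal through step $\tau$. The backward pass makes every entry along it exact. From then on, the greedy policy of $Q^\tau$ follows that continuation. In particular, once the prefix of $a^*$ of length $b_i$ has been played, $Q^{b_i}$ reproduces it forever.

### Fixed Schedules

Given a schedule, put $e_{h,t}=\epsilon(h,t)/A$ and $g_{h,t}=1-(A-1)e_{h,t}$. These are the probabilities of playing a given non-greedy action and the greedy action. They satisfy $e_{h,t}\le1/A\le g_{h,t}$. Define

$$p_h(c)=\prod_{t\le c}g_{h,t}\prod_{c<t\le c+n}e_{h,t},\qquad \Lambda(c)=\sum_{h=1}^Hf(p_h(c)).$$

**Lemma 1.** *Suppose a lock has tasks of length $n$ starting just after each step in a set $I$ of size $k$. If a reward-driven learner with this schedule succeeds on it with probability at least $1-\delta$, then*

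$$\sum_{c\in I}\Lambda(c)\ge k(L_k-\ell_1).$$

*Proof.* Until a task has been completed, the greedy action at each of its states is 1, which is wrong. Success therefore requires completing every task in training.

Fix $c\in I$, and condition on the history up to the first time the learner advances through step $c$. The current episode completes the next task with probability at most $q$. Until that task is completed, each later episode $h$ completes it with conditional probability at most $p_h(c)$. So it is never completed with probability at least $(1-q)e^{-\Lambda(c)}$.

Multiply these conditional bounds over $c\in I$, and let $\bar\Lambda$ be the mean of $\Lambda$ on $I$. Since $x\mapsto\ln(1-(1-q)e^{-x})$ is concave,

$$1-\delta\le\prod_{c\in I}\big(1-(1-q)e^{-\Lambda(c)}\big)\le\big(1-(1-q)e^{-\bar\Lambda}\big)^k.$$

Rearranging gives $\bar\Lambda\ge L_k-\ell_1$. □

**Lemma 2.** *For every episode $h$, we have $\sum_{i=0}^{m-1}f(p_h(in))\le\lambda$.*

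*Proof.* Let $E_i$ and $G_i$ be the products of $e_{h,t}$ and $g_{h,t}$ over $in<t\le(i+1)n$. Then $p_h(in)=E_i\prod_{j<i}G_j$ and $E_i\le q$.

Over the same steps, expand $1=\prod_t(g_{h,t}+e_{h,t}+\dots+e_{h,t})$ into $N$ terms. One term is $G_i$ and every other is at least $E_i$. Hence $G_i\le1-(N-1)E_i$.

We claim that any $k$ of the numbers $p_h(in)$ sum to at most $\sigma_k=q+\dots+q^k$. Deleting the factors $G_j$ of the unchosen indices only increases the sum. Let $i$ be the first chosen index. By induction on $k$, the resulting expression is at most

$$E_i+G_i\sigma_{k-1}\le\sigma_{k-1}+E_i\big(1-(N-1)\sigma_{k-1}\big)=\sigma_{k-1}+E_iq^{k-1}\le\sigma_k.$$

The Tomić–Weyl inequality (Marshall, Olkin, and Arnold 2011) states the following. If $x$ and $y$ are nonincreasing vectors and each partial sum of $x$ is at most that of $y$, then $\sum f(x_i)\le\sum f(y_i)$ for every increasing convex $f$. Taking $y=(q,\dots,q^m)$ proves the lemma. □

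**Lemma 3.** *Suppose an MDP has $k$ tasks of length at most $n$, and $C$ contains $b_0,\dots,b_{k-1}$. If $K_0\ge K+K/(N-1)$, the sweep succeeds with probability at least $(1-e^{-\lambda K})^k$.*

*Proof.* Draw the random action of every episode and step in advance. Let $S_i$ be the event that, for some $j<i$, some episode in block $b_j$ has random actions agreeing with $a^*$ on steps $b_j+1,\dots,b_i$.

Suppose all the $S_i$ hold. By Remark 1 and induction on $i$, the optimal prefix of length $b_i$ is played by the end of block $b_{i-1}$. So the learner succeeds.

We have $b_i-b_j\le(i-j)n$ and $\sum_{j>i}\ell_j\le\ell_i/(N-1)$. Therefore

$$P(S_i^c)\le\exp\Big(-K_0\ell_i-K\sum_{j=1}^{i-1}\ell_j\Big)\le e^{-\lambda K}.$$

Each $S_i$ is an increasing function of the independent indicators that a random action agrees with $a^*$. For such events, $P(\bigcap_iS_i)\ge\prod_iP(S_i)$ (Harris 1960). □

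*Proof of Proposition 1.* Apply Lemmas 1 and 2 to the lock with $b_i=in$. This gives $\lambda H\ge m(L_m-\ell_1)\ge m(L_m-\lambda)$.

For the upper bound, apply Lemma 3 with $C=\{0,n,\dots,(m-1)n\}$, $K=\lceil L_m/\lambda\rceil$ and $K_0=K+\lceil K/(N-1)\rceil$. Since $\lambda(N-1)\ge1$, the sweep has at most $mK+L_m+2$ episodes. □

*Proof of Proposition 3.* For each $o\in\{0,\dots,n-1\}$, take the lock whose designated steps are $T$ and all steps congruent to $o$ modulo $n$. It lies in $\mathcal M'$. Apply Lemma 1 with $I=\{o,o+n,\dots,o+(m-2)n\}$ and sum over $o$ to get

$$\sum_{c=0}^{T-n-1}\Lambda(c)\ge(T-n)(L_{m-1}-\ell_1).$$

On the other hand, $(A-1)e_{h,t}=1-g_{h,t}$, so telescoping gives

$$\sum_cp_h(c)\le A^{1-n}\sum_ce_{h,c+1}\prod_{t\le c}g_{h,t}\le\frac{qA}{A-1}.$$

Since $f(x)\le\ell_1x/q$ on $[0,q]$, we get $\sum_c\Lambda(c)\le H\ell_1A/(A-1)$. The lower bound follows because $\ell_1\le\lambda$.

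For the upper bound, apply Lemma 3 with $C=\{0,\dots,T-1\}$, $K=\lceil L_{m+1}/\lambda\rceil$ and $K_0=2K$. □

### Adaptive Rules: The Lower Bound

An adaptive learner can see when it has opened a lock. In the needle tree, however, it must rule out a better word in about half of the tasks.

Call a task start $v$ *blank* if it is live and $z_v=\bot$. A *trial* at $v$ is an episode that reaches $v$ and plays an action other than 1 there. A trial at a blank $v$ never reaches another live history. Hence each episode makes at most one such trial. Also, the greedy action is 1 at $v$ and at every later state of the trial. In particular, the test episode makes no such trial.

As in (Wilson 1996), we give each state an infinite list of independent uniform actions. The $j$-th exploration at that state uses the $j$-th entry. We will use the following fact.

> (∗) At a state whose greedy action is always 1, an action $a\ne1$ is played in the first $V$ visits at most as often as it appears among the first $V$ entries of the list.

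**Lemma 4.** *Let $K\ge0$ be an integer and $\rho\in(0,1]$. Suppose each task start $v$ has an event $\mathcal H_v$ of probability at least $1/5$, determined by the lists of the states $vu$ with $|u|<n$. Suppose that, when $v$ is blank and $\mathcal H_v$ holds, $K$ or fewer trials leave at least $\rho|B|$ words of $B$ unplayed at $v$. If $\rho m\ge120$, then $H_{\rm ad}>m(K+1)/40$.*

*Proof.* Assume $H\le m(K+1)/40$. Call a task start on the optimal trajectory *good* if it is blank and $\mathcal H_v$ holds. Given the preceding task starts, each is good with probability at least $1/10$, since its needle and lists are fresh. By the Chernoff bound, at least $m/20$ are good, except with probability $e^{-m/80}$. At most $m/40$ of them receive more than $K$ trials.

Let the *record* consist of all actions and rewards, including those of the test episode. Call a live task start $v$ on the test trajectory *doubtful* if no word of $B$ was rewarded at $v$ and at least $\rho|B|$ words of $B$ were never played there. This is determined by the record. If the learner succeeds and at least $m/20$ task starts are good, then at least $m/40$ are doubtful.

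Given the record, the variables $z_v$ remain independent. Indeed, the record only imposes conditions of the form $z_v=w$ or $z_v\ne w$, each on a single variable. A doubtful $v$ is therefore blank with conditional probability at most $1/(1+\rho)$. Success requires every doubtful $v$ to be blank. Hence

$$P(\text{success})\le e^{-m/80}+(1+\rho)^{-m/40}\le2e^{-\rho m/80}<\tfrac12.$$

This is an average over needle trees, so it holds for some fixed tree. □

**Lemma 5.** *If $A\ge3$ and $m\ge240^2$, then $H_{\rm ad}\ge mN\min\{\ln m,n\ln A\}/240$.*

*Proof.* Take $B=\{2,\dots,A\}^n$, and set

$$q'=\frac1{(A-1)A^{n-1}},\qquad \rho'=\max\{1/|B|,\ m^{-1/2}\},\qquad K=\Big\lfloor\frac{\ln(1/\rho')}{f(q')}\Big\rfloor.$$

Run $K$ imaginary trials from $v$ that always explore, using the same lists and skipping the entries equal to 1 at $v$ itself. They produce independent uniform words in $\{2,\dots,A\}\times[A]^{n-1}$. Suppose $v$ is blank. The real trials use the same first letters, so applying (∗) along a word shows that any word of $B$ missed by the imaginary trials is missed by the first $K$ real ones.

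The number $U$ of words of $B$ missed by the imaginary trials has mean $\mu=|B|(1-q')^K\ge\rho'|B|\ge1$. Its variance is at most $\mu$, because $(1-2q')^K\le(1-q')^{2K}$. Cantelli's inequality gives $P(U\ge\mu/2)\ge\mu/(\mu+4)\ge1/5$.

Lemma 4 now applies with $\rho=\rho'/2$. Finally, $f(q')\le2q'\le3/N$ and $\ln(A-1)\ge\frac12\ln A$. Thus $K+1\ge N\min\{\ln m,n\ln A\}/6$. □

With two actions, only one word avoids the greedy action, and this argument gives nothing. The obstruction comes instead from stretches containing about $\ln n$ greedy actions.

**Lemma 6.** *If $A=2$ and $m\ge60\cdot2^n$, then $H_{\rm ad}=\Omega(m2^n\ln^2(n+1))$.*

*Proof.* Let $B$ consist of all words beginning with 2, and let $\rho=1/|B|$. For bounded $n$, Lemma 4 with $K=0$ suffices. So let $n$ be large, and set

$$r=n-1,\quad W=\lfloor\sqrt{r/2}\rfloor,\quad d=W^2,\quad k=\lfloor\log_2W\rfloor,\quad s=\tfrac14\log_2\binom Wk.$$

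Then $s=\Theta(\ln^2n)$. We identify a string $u$ with the state $v2u$.

*The event $\mathcal H_v$.* For $|u|=d$, count the imaginary always-exploring visits to $u$ needed to reach the string $u2\cdots2$ of length $r$. Let $\xi_u$ be this count divided by $2^{r-d}$. The counts are independent geometric variables with parameter $2^{d-r}\le1/2$, so $P(\xi_u>s)\ge4^{-s}$. Let $\mathcal H_v$ be the event that both of the following hold.

- (a) For all $|u|<d$ and $V\ge2^{r/2}$, at most $(1+1/n)V/2$ of the first $V$ entries in the list of $u$ equal 2.
- (b) For every $u$ of length $jW$ with $0\le j<W$, some $w\in\{1,2\}^W$ with exactly $k$ ones has $\xi_{uw2\cdots2}>s$, where the string is padded to length $d$.

By Hoeffding's inequality, (a) fails with probability at most $2^d\sum_{V\ge2^{r/2}}e^{-V/(2n^2)}$. By independence, (b) fails with probability at most $2^d\exp\big(-\binom Wk^{1/2}\big)$. Both tend to zero, so $P(\mathcal H_v)\ge1/5$.

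*Visit counts.* Suppose $v$ is blank, $\mathcal H_v$ holds and all of $B$ has been played at $v$. Let $V_u$ be the number of visits to $u$. Then $V_u\ge2^{r-|u|}\ge2^{r/2}$ for $|u|\le d$. For such $u$, define

$$y_u=(1+1/n)^{d-|u|}\,V_u/2^{r-|u|}.$$

By (∗) and (a), and because $V_u=V_{u1}+V_{u2}$,

$$y_u\ge y_{u2},\qquad y_u\ge\tfrac12(y_{u1}+y_{u2})\qquad(|u|<d).\tag{1}$$

Also, (∗) gives $y_u\ge\xi_u$ when $|u|=d$.

Let $\beta_j$ be the minimum of $y_u$ over $|u|=jW$. By (1), every string of length at most $(j+1)W$ has $y\ge\beta_{j+1}$. Fix $u$ of length $jW$ and take $w$ from (b). Then $y_{uw}>s$, again by (1).

Now remove the letters of $w$ one at a time, and track a lower bound on $y-\beta_{j+1}$. By (1), removing a 2 preserves the bound and removing a 1 multiplies it by $1/2$. Hence

$$\beta_j-\beta_{j+1}\ge2^{-k}(s-\beta_{j+1}).$$

Since $\beta_W\ge0$ and $2^k\le W$, it follows that $s-\beta_0\le(1-2^{-k})^Ws\le s/e$. The number of trials is therefore

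$$V_\emptyset\ge2^r\beta_0/e>2^rs/5.$$

Lemma 4 applies with $K=\lfloor2^rs/5\rfloor$. □

### Adaptive Rules: The Upper Bound

**Lemma 7.** *Given any history, the expected number of remaining episodes in the current stage of steered exploration is $O(N\Gamma)$.*

*Proof.* By Remark 1 and induction on $i$, every episode of stage $i$ begins with the optimal prefix of length $(i-1)n$. Steering plays each letter of an unplayed word with probability at least $1/A$. The stage thus lasts more than $j$ further episodes with probability at most $N(1-q)^j$. Its expected remaining length is $O(N\ln N)$, which settles the cases $A\ge3$ and $n=1$. Assume now that $A=2$ and $n\ge2$.

*Step 1: local clocks.* Let the remaining episodes occur at the jumps of a Poisson process of rate $2^n$. Their expected number is $2^n$ times the expected duration of the stage. Let $P_u(\theta)$ be the probability, given the history at time $\theta$, that the next word begins with $u$. Define the clock

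$$c_u(\theta)=\int_0^\theta2^{|u|}P_u(x)\,dx.$$

The root clock is real time, and a word $w$ is played at rate $c_w'$. We may therefore generate the process from independent unit-rate Poisson processes, one per word, playing $w$ whenever $c_w$ reaches a point of its process. This is the random time-change representation (Ethier and Kurtz 1986). Let $\xi_w$ be the first point for $w$. These variables are independent and exponential with mean 1.

If a child of $u$ is unfinished, its clock runs at least as fast as $c_u$. It runs twice as fast if the child is greedy and its sibling is finished. Thus every unfinished descendant of $u$ has a clock reading of at least $c_u$, and the clocks of unfinished nodes increase strictly.

*Step 2: a recursion.* Let $X_u$ be the value of $c_u$ when $u$ becomes finished, with $X_u=0$ if it is finished already. For $|u|<n$, let $w(u)$ be the lexicographically first word extending $u$ that maximizes the reward through step $in$. Let $ua$ be the child of $u$ leading to $w(u)$, and let $ub$ be the other child. These choices are not random. By Remark 1, once $w(u)$ has been played, the greedy action at $u$ is always $a$.

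Define $Y_w=\xi_w$ for words, and

$$\sigma_u=\max\{Y_{ub},\xi_{w(u)}\},\qquad Y_u=\max\Big\{\sigma_u,\frac{\sigma_u+Y_{ua}}2\Big\}.\tag{2}$$

We show by induction that $X_u\le Y_u$. Suppose $X_u>\sigma_u$, and consider the time when $c_u=\sigma_u$. By Step 1 and the induction hypothesis, $ub$ and $w(u)$ are then finished. So $ua$ is unfinished and $c_{ua}\ge\sigma_u$. From then until $u$ is finished, $c_{ua}$ runs twice as fast as $c_u$. Hence $Y_{ua}\ge X_{ua}\ge\sigma_u+2(X_u-\sigma_u)$, which gives $X_u\le Y_u$.

*Step 3: a moment bound.* Let $p=\lceil\log_2n\rceil$ and

$$s=2\ln\big(12(3n)^pn^{p+2}\big)=O(\ln^2n).$$

For $u$ of height $j=n-|u|$, put $Z_u=\max\{0,Y_u-s-j/n\}$. Let $\Xi=\max_w\xi_w$, so that $Z_u\le\Xi$ always.

If $\xi_{w(u)}\le s$, then (2) gives

$$Z_u\le\max\Big\{0,\ Z_{ub}-\frac1n,\ \frac{Z_{ua}+Z_{ub}}2-\frac1n\Big\}.$$

The right side is at most $Z_{ua}/2$ when $Z_{ub}\le1/n$, and it is always at most $\max\{Z_{ua},Z_{ub}\}$. In all cases, therefore,

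$$Z_u^p\le Z_{ub}^p+2^{-p}Z_{ua}^p+Z_{ua}^p\,\mathbf 1[Z_{ub}>1/n]+\Xi^p\,\mathbf 1[\xi_{w(u)}>s].\tag{3}$$

A union bound gives $P(\Xi>n+x)\le e^{-x}$, so $\|\Xi\|_{2p}\le n+2p\le3n$. By Cauchy–Schwarz, the last term of (3) has mean at most

$$\nu=(3n)^pe^{-s/2}=n^{-p-2}/12.$$

Let $M_j$ be the maximum of $\mathbb E[Z_u^p]$ over nodes of height $j$. The same estimate gives $M_0\le\nu$. The variables $Z_{ua}$ and $Z_{ub}$ are independent, since they depend on disjoint sets of words. So (3) and Markov's inequality give

$$M_j\le\big(1+1/n+n^pM_{j-1}\big)M_{j-1}+\nu.$$

By induction, for $j\le n$,

$$M_j\le(j+1)(1+2/n)^j\nu\le12n\nu=n^{-p-1},$$

where the last bound supplies $n^pM_j\le1/n$ for the next step. Thus $\mathbb E[X_\emptyset]\le s+1+M_n^{1/p}\le s+2$. □

*Proof of Proposition 2.* After all $m$ stages the learner succeeds, by Remark 1. Let $\mu=O(N\Gamma)$ be the bound in Lemma 7, and divide training into batches of $\lceil2\mu\rceil$ episodes. While stages remain, each batch ends at least one stage with conditional probability at least $1/2$. Training is therefore incomplete after $J$ batches with probability at most

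$$P\big(\mathrm{Bin}(J,1/2)<m\big)\le2^m(3/4)^J.$$

This is at most $\delta$ for $J=\lceil3m+4\ln(1/\delta)\rceil$, which proves the first claim.

For $\delta\ge m^{-2}$, the first claim gives $H_{\rm ad}=O(mN\Gamma)$, and Proposition 1 gives $H_{\rm ad}=O(mN\ln m)$. Lemmas 5 and 6 give the matching lower bounds. □

### Flat Rules and Whole-Episode Updates

*Proof of Proposition 4.* Use the lock with $b_i=in$, and let training continue indefinitely. Until task $i$ has been completed, an episode with rate ϵ completes it with probability at most

$$\Big(\frac{y(1-y)^{i-1}}{A-1}\Big)^n\le\pi_i:=\big(i(A-1)\big)^{-n},\qquad y=\epsilon(1-1/A).$$

Call task $i$ *slow* if its first completion comes at least $1/(2\pi_i)$ episodes after that of task $i-1$, or never. The episode that first completes task $i-1$ fails task $i$ with probability at least $1/2$. The next $\lfloor1/(2\pi_i)\rfloor$ episodes all fail it with probability at least $1/2$. So each task is slow with conditional probability at least $1/4$.

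The last $M=\lceil m/(2n)\rceil\ge23$ tasks have $i^n\ge m^n/2$. By the Chernoff bound, at least $M/8$ of them are slow with probability at least $1-e^{-M/32}>1/2$. In that event, success takes at least $(M/8)\,m^n(A-1)^n/4$ episodes. □

*Proof of Proposition 5.* Use the trap with $z$ uniform and $\eta=\gamma^T/(2m)$. Suppose a wrong action has been tried at chain state $d$. Its Q-value is then $\gamma^{T-d}(T+1-d)$. Until all of $z$ has been played, the correct action has Q-value at most $m\eta+\gamma^{T-d}(T-d)$, which is smaller. During that period the correct action can be played there only by exploring.

Fix all the learner's randomness, including a random action $\omega_{h,t}$ for each episode $h\le H+1$ and step $t$. Let $y_t$ be the action played on the first visit to chain state $t$, or 1 if there is no visit. It is determined by $z_1,\dots,z_{t-1}$.

If $z$ is first played in episode $h$, then $z_t\in\{y_t,\omega_{h,t}\}$ for every $t$. This has probability at most $(2/A)^T$. Summing over $h$ bounds the average over traps, so the bound holds for some fixed trap. □

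## Discussion

Our results support the principle behind staged exploration and identify its limits. Among fixed schedules, an abrupt switch from exploiting to exploring is optimal to within $2m+L_m+2$ episodes, so smoothing cannot improve the worst case by more than that. Unknown task boundaries cost a factor of order $n$. Feedback makes the number of episodes linear in $m$, and with two actions it brings ϵ-greedy within a factor of order $\ln^2n$ of enumeration.

When the boundaries are known, a single table is enough. In the original Q-learning algorithm, set the learning rate to 1 on the steps of the current task and to 0 elsewhere. Later entries are then still zero and earlier entries are frozen, so the current task is updated as in $Q^{in}$. The proof for steering is unchanged. A sweep with $K$ episodes per task succeeds with probability at least $(1-e^{-\ell_1K})^m$, and $\ell_1\ge(1-q)\lambda$.

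Several questions remain. Apart from Proposition 5, our lower bounds do not cover random tie-breaking, and none of them covers optimistic initialization. For two actions, we have not determined the adaptive optimum when $m<60\cdot2^n$. The two sides of Proposition 3 differ asymptotically by a factor $A/(A-1)$. Finally, our analysis is limited to deterministic environments.

## References

Böttcher, S.; Doerr, B.; and Neumann, F. 2010. Optimal fixed and adaptive mutation rates for the LeadingOnes problem. In *Parallel Problem Solving from Nature XI*.

Dann, C.; Mansour, Y.; Mohri, M.; Sekhari, A.; and Sridharan, K. 2022. Guarantees for epsilon-greedy reinforcement learning with function approximation. In *International Conference on Machine Learning*.

De Asis, K.; Chan, A.; Pitis, S.; Sutton, R. S.; and Graves, D. 2020. Fixed-horizon temporal difference methods for stable reinforcement learning. In *AAAI Conference on Artificial Intelligence*.

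Doerr, B.; and Kelley, A. J. 2023. Fourier analysis meets runtime analysis: Precise runtimes on plateaus. *arXiv:2302.08021*.

Doerr, B.; and Kötzing, T. 2021. Lower bounds from fitness levels made easy. In *Genetic and Evolutionary Computation Conference*.

Ecoffet, A.; Huizinga, J.; Lehman, J.; Stanley, K. O.; and Clune, J. 2021. First return, then explore. *Nature* 590: 580–586.

Einarsson, H.; Gauy, M. M.; Lengler, J.; Meier, F.; Mujika, A.; Steger, A.; and Weissenberger, F. 2018. The linear hidden subset problem for the (1+1) EA with scheduled and adaptive mutation rates. *arXiv:1808.05566*.

Ethier, S. N.; and Kurtz, T. G. 1986. *Markov Processes: Characterization and Convergence*. Wiley.

Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56: 13–20.

Koenig, S.; and Simmons, R. G. 1993. Complexity analysis of real-time reinforcement learning. In *AAAI Conference on Artificial Intelligence*.

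Laidlaw, C.; Russell, S.; and Dragan, A. 2023. Bridging RL theory and practice with the effective horizon. In *Advances in Neural Information Processing Systems*.

Laidlaw, C.; Zhu, B.; Russell, S.; and Dragan, A. 2024. The effective horizon explains deep RL performance in stochastic environments. In *International Conference on Learning Representations*.

Malik, D.; Pacchiano, A.; Srinivasan, V.; and Li, Y. 2021. Sample efficient reinforcement learning in continuous state spaces: A perspective beyond linearity. *arXiv:2106.07814*.

Marshall, A. W.; Olkin, I.; and Arnold, B. C. 2011. *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer.

Pîslar, M.; Szepesvari, D.; Ostrovski, G.; Borsa, D.; and Schaul, T. 2022. When should agents explore? In *International Conference on Learning Representations*.

Rao, R.; and Narasimhan, K. m-Stage epsilon-greedy exploration for reinforcement learning. Princeton University.

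Tokic, M. 2010. Adaptive ε-greedy exploration in reinforcement learning based on value differences. In *KI 2010: Advances in Artificial Intelligence*.

Wilson, D. B. 1996. Generating random spanning trees more quickly than the cover time. In *ACM Symposium on Theory of Computing*.
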